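# Noise-seeking Behavior of Multi-timescale Stochastic Newton Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton smoothed functional algorithm NSF1 estimates the gradient and the Hessian from the same noisy cost. We ask which minimizer it selects when the minimizers form a manifold. Zeroth-order methods are known to prefer flat minima. We show that the correlation between the two estimates creates a competing preference for noise. Let the parameter, gradient and Hessian step-sizes be $m^{-\sigma},m^{-\alpha},m^{-\nu}$, and let the smoothing parameter decay as $m^{-\gamma}$. In an explicit range of exponents there is a sharp transition at $\gamma=\alpha/2-\nu/4$. Below it, the iterates move along the manifold to reduce the trace of the Hessian. Above it, they move to increase the variance of the cost. With fixed smoothing, the correlation has an unbounded cumulative weight exactly when $\sigma+\alpha\le1$, and it can make the diagonal version of NSF1 diverge. We also determine the exact worst-case rate for the squared gradient of the smoothed objective, which is $T^{-\min\{\sigma,1-\sigma,2\alpha\}}$.

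## 1 INTRODUCTION

Smoothed functional methods optimize a simulated system by perturbing its parameter at random and observing the cost. NSF1 [2] extracts a gradient estimate and a Hessian estimate from each observation. It averages them on separate time-scales and combines them in a Newton step. Kartikey and Bhatnagar [1] give a finite-time analysis of this algorithm and recommend $\sigma\approx0.6$ and $\alpha\approx\nu\approx0.4$.

Their analysis bounds the two estimation errors separately, but the errors are correlated. A large perturbation that returns a high cost raises the curvature estimate, which damps the retreat from that region. One that returns a low cost lowers the curvature estimate, which amplifies the advance. The algorithm is therefore pulled toward regions where the cost fluctuates. This force tends to zero, but the objective does not oppose it along a manifold of minimizers. Such manifolds arise whenever parameters are redundant.

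We determine where this force takes the algorithm. Our contributions are the following.

- For vanishing smoothing, we prove a sharp transition from flat to noisy minimizers and compute both limiting flows (Theorem 1). At the exponents recommended in [1], the transition is at $\gamma\approx1/10$.
- For fixed smoothing, we find the limiting flow and show that it runs for infinite time exactly when $\sigma+\alpha\le1$ (Theorem 2). The recommended exponents lie on this boundary.
- We show that the diagonal version, which is the one used in the experiments of [1], can escape to infinity along a direction that has no effect on the cost (Section 6.2).
- We prove matching upper and lower finite-time bounds for all $0<\nu<\alpha<\sigma<1$ (Theorem 3). The best rate is $T^{-1/2}$, compared with nearly $T^{-0.4}$ in [1].

## 2 Related Work

Slow motion along manifolds of minimizers is understood for stochastic gradient descent [3] and for Adam [4, 5]. It is measured on the clock $\sum a_m^2$, where $a_m$ is the learning rate, and in [3, 4] it reduces a form of sharpness. The analysis in [5] includes a correction for updating the preconditioner with the current sample, with the momentum parameter bounded away from one. Zhang et al. [6] show that two-point zeroth-order descent prefers a small Hessian trace. The flat side of our transition comes from their smoothing mechanism. The noisy side has a different cause, and its clock is polynomially faster than $\sum a_m^2$.

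It is known that sharing samples between a gradient and a preconditioner causes bias [7, 8]. Stationary bias around an isolated equilibrium of a two-timescale recursion is computed in [9]. A formal theory of zeroth-order Newton dynamics with independent gradient and Hessian batches appears in [10]. To our knowledge, the selection of high-variance minimizers, the transition and the exact rate of NSF1 are new.

Our proofs use the Poisson equation method [11], the pseudotrajectory viewpoint [12] and Lindeberg's replacement argument. The main difficulty is that, above the transition, the error of the Hessian estimate diverges. The Newton step then cannot be linearized around the true Hessian.

## 3 The NSF1 Algorithm

### 3.1 Problem Setup

Let $(X_m)$ be a finite Markov chain with kernel $P$ and stationary law $\pi$. For a cost $h(\theta,x)$ with $\theta\in\mathbb R^d$, put
$$J(\theta)=\sum_x\pi(x)h(\theta,x),\qquad q(\theta)=\sum_x\pi(x)h(\theta,x)^2 .$$
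The objective is $J$, and the variance of the cost is $q-J^2$. We write $f_\beta(\theta)=\mathbb Ef(\theta+\beta\eta)$ with $\eta\sim N(0,I)$.

### 3.2 Gradient and Hessian Estimation

Let $\eta_m$ be independent standard Gaussian vectors, independent of the chain. Set
$$Y_m=h(\theta_m+\beta_m\eta_m,X_m),\qquad \hat g_m=\frac{\eta_mY_m}{\beta_m},\qquad \hat H_m=\frac{(\eta_m\eta_m^\top-I)Y_m}{\beta_m^2}.$$
At fixed $\theta$ and $\beta$, the stationary means of these estimates are $g=\nabla J_\beta$ and $A=\nabla^2J_\beta$.

### 3.3 The Three Recursions

Starting from $H_1=0$, $Z_1=0$ and a given $\theta_1$,
$$H_{m+1}=H_m+b_m(\hat H_m-H_m),\qquad Z_{m+1}=Z_m+c_m(\hat g_m-Z_m),$$
$$\theta_{m+1}=\theta_m-a_m\Phi(H_m)Z_m .$$
Here $\Phi$ is a regularized inverse. The *full* version applies a scalar function $\varphi$ to the eigenvalues of $H$. The diagonal, or *Jacobi*, version uses $\Phi(H)=\operatorname{diag}(\varphi(H_{ii}))$.

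We allow a burn-in, during which $\theta_m$ is held at $\theta_1$ until time $n$. The case $n=1$ is the algorithm of [1, Section 3.5]. As in the proofs of [1], the parameter is not projected.

## 4 Assumptions

**Assumption 1.** The kernel $P$ is irreducible, aperiodic and independent of $\theta$. Each $h(\cdot,x)$ is bounded and has bounded derivatives up to order five.

Reference [1] also allows $P$ to depend on $\theta$. We exclude this case because the estimate $\hat g_m$ above would then miss the derivative of $\pi$.

**Assumption 2.** We have $a_m=m^{-\sigma}$, $c_m=m^{-\alpha}$, $b_m=m^{-\nu}$ and $\beta_m=\beta_0m^{-\gamma}$, where $0<\nu<\alpha<\sigma<1$. Either $\gamma=0$, or else $\inf q>0$, $\sigma+\alpha/2\le1$ and
$$0<\gamma<\bar\gamma:=\min\Big\{\frac\nu4+\frac{\sigma-\alpha}{12},\ \frac{2\sigma-\alpha}6,\ \frac{3\nu}{10}\Big\}.$$

**Assumption 3.** The function $\varphi$ is smooth, positive and nonincreasing, with bounded derivatives and $\varphi'(0)<0$. Moreover, $\varphi(x)=\varphi_\pm+O(1/|x|)$ as $x\to\pm\infty$.

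Thus $\varphi_->\varphi_+\ge0$. An example is the regularization $1/(x+\lambda_0)$ of [1], smoothly capped for $x<-\lambda_0/2$. The matrix function $\Phi$ also has bounded derivatives, since they are given by divided differences of $\varphi$ [13].

Let $F=J_{\beta_0}$ if $\gamma=0$, and $F=J$ if $\gamma>0$. The last assumption is used only for the selection results.

**Assumption 4.** The set $\mathcal M$ is an affine subspace or a compact connected smooth submanifold without boundary. On $\mathcal M$ we have $\nabla F=0$, and $\nabla^2F(p)$ is uniformly positive definite on the normal spaces $N_p$.

## 5 Analysis of NSF1

This section gives the main steps and states the results. The remaining proofs are in the appendix.

### 5.1 The Mean Newton Direction

**Step 1: The cross moment.** The polynomial $(\eta_i\eta_j-\delta_{ij})\eta_k$ is a third-order Hermite polynomial plus $\delta_{ik}\eta_j+\delta_{jk}\eta_i$. Gaussian integration by parts therefore gives, at stationarity,
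$$\mathbb E[\hat H_{ij}\hat g_k]=\beta^{-2}(\delta_{ik}\partial_jq_\beta+\delta_{jk}\partial_iq_\beta)+\partial_{ijk}q_\beta .\tag{1}$$
Here the subscripts denote coordinates. The identity also holds given $X=x$, with $h(\cdot,x)^2$ in place of $q$.

**Step 2: Freezing the parameter.** Fix $\theta$ and the values $b_m,c_m,\beta_m$. Let $(H^*,Z^*)$ be the stationary pair of averages, and put
$$\bar M_m(\theta)=\mathbb E\Phi(H^*),\qquad \Psi_m(\theta)=\mathbb E[\Phi(H^*)Z^*].$$
Lemma 3 in the appendix shows that, after a small change of variable, the algorithm moves in the mean direction $-\Psi_m$.

**Step 3: Expanding the mean.** Let $G$ be a Gaussian orthogonal ensemble matrix, with density proportional to $e^{-\operatorname{tr}G^2/4}$. It has the same covariance as $\eta\eta^\top$. Define
$$\gamma_*=\frac\alpha2-\frac\nu4,\qquad k_\Phi=\sqrt2\,(\varphi_--\varphi_+)\,\mu>0,$$
where $\mu=\mathbb E\operatorname{tr}|G|/d$ for the full version and $\mu=2/\sqrt\pi$ for the Jacobi version. Note that $\gamma_*>\nu/4$.

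**Lemma 1.** Under Assumptions 1–3 there is $\kappa>0$ such that, uniformly in $\theta$,
$$\bar M_m=M+O(m^{-\kappa}),\qquad \Psi_m=\bar M_m\nabla F-r_m\big(B+O(m^{-\kappa})\big).$$
The functions $M$ and $B$ are bounded and Lipschitz, and $M$ is uniformly positive definite.

(a) If $\gamma=0$, then $r_m=c_m$ and $M=\Phi(A)$. In terms of the stationary sequence of samples,
$$B=-\sum_{k\in\mathbb Z}\mathbb E\big[D\Phi(A)[\hat H_k-A]\,(\hat g_0-g)\big].\tag{2}$$

(b) If $\gamma>0$, then $r_m=m^{-2\min(\gamma,\gamma_*)}$ and
$$B=-\mathbf 1_{\gamma\le\gamma_*}\,\tfrac12\beta_0^2\,M\,\nabla\operatorname{tr}\nabla^2J+\mathbf 1_{\gamma\ge\gamma_*}\,k_\Phi\nabla\sqrt q .$$
For $\gamma>\nu/4$ we have $M=\frac12(\varphi_-+\varphi_+)I$.

### 5.2 Selection of the Minimizer

Define the clock $t_m=\sum_{k=n}^{m-1}a_kr_k$, and let $p_m$ be the point of $\mathcal M$ nearest to $\theta_m$. Let $v$ be a vector field on $\mathcal M$ with flow $\chi_t$. We say that the iterates **follow** $v$ if, for some $\kappa>0$ and every $t>0$, the bound
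$$\sup_{k\ge m:\ t_k-t_m\le t}\big|\theta_k-\chi_{t_k-t_m}(p_m)\big|\le C_tm^{-\kappa}\tag{3}$$
holds in both of the following senses.

- **(i)** For any $n$ and $\theta_1$, it holds for all large $m$, almost surely on the event $\operatorname{dist}(\theta_m,\mathcal M)\to0$.
- **(ii)** If $\theta_1\in\mathcal M$, it holds simultaneously for all $m\ge n$, with probability tending to one as $n\to\infty$.

**Theorem 1 (Flat-to-Noisy Transition).** Let Assumptions 1–4 hold with $\gamma>0$. Both versions of NSF1 follow the field
$$v=\begin{cases}-\frac12\beta_0^2\,\operatorname{grad}\operatorname{tr}\nabla^2J,&\gamma<\gamma_*,\\[2pt] \nabla_{\mathcal M}\big(k_\Phi\sqrt q-\frac14\beta_0^2(\varphi_-+\varphi_+)\operatorname{tr}\nabla^2J\big),&\gamma=\gamma_*,\\[2pt] k_\Phi\nabla_{\mathcal M}\sqrt q,&\gamma>\gamma_*.\end{cases}$$
Here $\nabla_{\mathcal M}$ is the gradient on $\mathcal M$ for the Euclidean metric, and $\operatorname{grad}$ is the gradient for the metric $M^{-1}$.

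Suppose also that $\sigma+2\min(\gamma,\gamma_*)\le1$, and that $\theta_1\in\mathcal M$ lies in the basin of an asymptotically stable zero $\theta^*$ of $v$. Then $\mathbb P(\theta_m\to\theta^*)\to1$ as $n\to\infty$.

**Interpretation.**

- Since $J$ is constant on $\mathcal M$, increasing $q$ means increasing the variance. Suppose that $\mathcal M$ is compact and the variance is a Morse function on it. For $\gamma>\gamma_*$ and almost every $\theta_1\in\mathcal M$, the selected point is then a **local maximum of the variance** on $\mathcal M$.
- For $\sigma=0.6$, $\alpha=0.4$ and $\nu\uparrow0.4$, we have $\gamma_*\to1/10$ and $\bar\gamma\to7/60$. Both sides of the transition are covered, and the clock is unbounded.
- For the gradient algorithm GSF1, $\Phi\equiv I$ and $\Psi_m=\nabla J_{\beta_m}$ exactly. The attraction to noise therefore comes from the Newton step.

**Theorem 2 (Fixed Smoothing).** Let Assumptions 1–4 hold with $\gamma=0$. Let $\Pi(p)$ be the projection onto $T_p\mathcal M$ along $M(p)N_p$. The iterates follow $v=\Pi B$, with $B$ given by (2).

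If $\sigma+\alpha\le1$, the conclusion of Theorem 1 about stable zeros holds. If $\sigma+\alpha>1$, then $\theta_m$ converges almost surely on the event in (i). In that case, for $\theta_1\in\mathcal M$, we have $\sup_m|\theta_m-\theta_1|\to0$ in probability as $n\to\infty$.

### 5.3 Exact Rate for the Gradient Norm

The bound stated in [1] is $O(T^{\sigma-1}+T^{-\nu}+T^{-2(\sigma-\alpha)})$. With fixed $\beta$ the estimates are centered at derivatives of $J_\beta$, so we read this as a bound for $J_\beta$. Let
$$\mathcal G(T)=\frac1T\sum_{m=T}^{2T-1}\mathbb E|\nabla J_\beta(\theta_m)|^2 .$$

**Theorem 3 (Exact Finite-Time Rate).** Under Assumptions 1–3, with $\gamma=0$ and $n=1$,
$$\mathcal G(T)\le C\,T^{-\min\{\sigma,\,1-\sigma,\,2\alpha\}}.$$
This order is attained for every choice of exponents, already with $d=1$ and independent states. For each large $T$ there is a cost, with derivative bounds independent of $T$, that satisfies the reverse inequality with another constant.

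**Interpretation.**

- The Hessian exponent $\nu$ and the gaps between the time-scales do not affect the rate.
- The term $T^{-2\alpha}$ is the price of the correlation.
- The rate $T^{-1/2}$ is attained exactly when $\sigma=1/2$ and $\alpha\ge1/4$.

## 6 Examples

Both examples have fixed $\beta$ and independent states. On $\mathcal M$, formula (2) then reduces to $B=-\mathbb E[D\Phi(A)[\hat H]\hat g]$.

### 6.1 The Full Version Climbs a Local Average of the Variance

Let $\theta=(u,y)$, and suppose that $J$ depends only on $y$. Take $\mathcal M=\{y=y^*\}$, where $y^*$ is a nondegenerate local minimizer of $F$.

Work in an eigenbasis of $A$, with eigenvalues $\mu_j\ge0$. For a tangent index $l$, the map $D\Phi(A)$ multiplies entry $(l,j)$ by $-k_j$, where $k_j=(\varphi(0)-\varphi(\mu_j))/\mu_j>0$ [13]. When $\mu_j=0$ this means $k_j=|\varphi'(0)|$. By (1),
$$B_l=\sum_jk_j\big(\partial_{ljj}q_\beta+\beta^{-2}(1+\delta_{lj})\partial_lq_\beta\big)=\partial_lV,$$
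$$V(\theta)=\beta^{-2}\,\mathbb E\Big[\Big(|\varphi'(0)|+\sum_jk_j\eta_j^2\Big)(q-J^2)(\theta+\beta\eta)\Big].$$
Subtracting $J^2$ is allowed because it does not depend on $u$. The projection $\Pi$ is orthogonal here. Thus, for every $\beta$, NSF1 performs gradient ascent on a positively weighted local average of the variance.

### 6.2 The Jacobi Version Can Diverge

Let $X_m$ be uniform on $\{\pm1\}$. For a small $\zeta>0$, define
$$h_0(u,x)=\zeta\cos(u/\beta)+x\sqrt{2+\sin(u/\beta)-\zeta^2\cos^2(u/\beta)} .\tag{4}$$
Its mean is $\zeta\cos(u/\beta)$ and its second moment is $2+\sin(u/\beta)$.

Take $h(\theta,x)=h_0(\omega^\top\theta,x)$ with $\omega=(1,2)$, and let $\mathcal M=\{\omega^\top\theta=\pi\beta\}$. By (1),
$$B_l=\varphi'(A_{ll})\,\beta^{-3}e^{-5/2}(2\omega_l-\omega_l^3).$$
The two coordinates of $B$ have opposite signs, whereas $M\omega$ has positive coordinates. Hence $v=\Pi B$ is a nonzero constant.

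If $\sigma+\alpha\le1$, Theorem 2 gives $\theta_m/t_m\to v$ almost surely on the event that the iterates approach $\mathcal M$. They escape at rate $m^{1-\sigma-\alpha}$, or $\log m$ when $\sigma+\alpha=1$. This happens even though every sample cost is constant in the direction of escape.

## 7 CONCLUSIONS

Sharing one observation between the gradient and Hessian estimates can decide which minimizer NSF1 selects, and it contributes a term to the exact rate. The limit $\bar\gamma$ comes from our error estimates, and we do not claim that it is sharp. Faster decay of $\beta_m$ and parameter-dependent kernels remain open.

## Appendix: Proofs

### A.1 Notation

We drop the index from $a,b,c,\beta,r$, and write $g_m,A_m$ for $g,A$ at $(\theta_m,\beta_m)$. Set
$$s=\frac{\sqrt b}{\beta^2},\qquad S=\max(1,s),\qquad z=\frac{\sqrt c}\beta,\qquad \varepsilon=S\sqrt{a/c},\qquad \rho_m=|g_m|+z .$$
Thus $s$ and $z$ are the noise levels of $H_m$ and $Z_m$. The positive constants $\kappa,\lambda$ may decrease from line to line. No constant depends on $n$ or $\theta_1$.

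The definitions give $\sqrt a/\beta^2\le\varepsilon$ and $as/b\le\varepsilon^2$. Comparing exponents in Assumption 2 gives
$$S^2\varepsilon+S(z+r)\lesssim m^{-\kappa},\qquad z^2\lesssim Sr,\qquad \frac{azs}b\lesssim m^{-\kappa}r,\qquad \frac s{bm}\lesssim\varepsilon z .\tag{5}$$
When $\gamma>0$, it also gives
$$S^4\sqrt b+b^{3/2}\beta^{-5}\lesssim m^{-\kappa},\qquad \beta^2+c/\sqrt b\asymp r,\qquad \alpha\le2/3 .\tag{6}$$

Following [14], write $U_m\prec U'_m$ if $\mathbb P(|U_m|>m^\delta U'_m)=O(m^{-D})$ for all $\delta,D>0$. All variables below have $L^p$ norms that grow at most polynomially. Such a bound therefore implies $\mathbb E|U_m|\lesssim m^\delta\mathbb EU'_m+m^{-D}$.

At fixed $\theta,\beta$, for deterministic weights $w$ and any initial state,
$$\Big\|\sum w_j(\hat g_j-g)\Big\|_p\lesssim\frac{|w|_2}\beta,\qquad \Big\|\sum w_j(\hat H_j-A)\Big\|_p\lesssim\frac{|w|_2}{\beta^2}.\tag{7}$$
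To see this, note that given the chain, the terms are independent and have bounded means. For a $\pi$-centered $f$, the variable $f(X_j)$ equals $P^jf(X_0)$ plus the sum over $i<j$ of the martingale differences $P^if(X_{j-i})-P^{i+1}f(X_{j-i-1})$. These decay geometrically in $i$, so Burkholder's inequality gives (7). The same bounds hold after applying $\partial_\theta$ or $\beta\partial_\beta$ to the summands.

### A.2 Tracking Errors

**Lemma 2.** We have $\|Z_m\|_p\lesssim1$, $\;Z_m\prec\rho_m$, and $H_m-A_m\prec s+(a/b)\rho_m$.

*Proof.* Write $Z_m=\sum_{k<m}w_k\hat g_k$, where $w_k=c_k\prod_{k<j<m}(1-c_j)$. The weights increase with $k$, sum to one and are $O(c)$. Let $\ell=\lceil(\log m)^2/c\rceil$. The weights with $k<m-\ell$ have total mass $O(m^{-D})$ for every $D$.

Split $\hat g_k-g_k$ into a martingale difference of size $1/\beta_k$ and a term $(u_k-Pu_k)(\theta_k,X_k)$. Here $u_k$ solves the Poisson equation for $\nabla h_{\beta_k}$. It is bounded, Lipschitz in $\theta$, and changes by $O(1/k)$ with $k$. Summation by parts, Burkholder's inequality and the crude bound $\|\theta_{k+1}-\theta_k\|_p\lesssim a_k/\beta_k$ give
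$$\Big\|Z_m-\sum w_kg_k\Big\|_p\lesssim z+c+a/\beta\lesssim z .$$
This proves the first claim.

Let $Z^{(j)}=\max_{m-j\ell\le k\le m}|Z_k|$. For fixed $j$ and $m-(j+1)\ell\le k\le m$,
$$|g_k-g_m|\lesssim\ell aZ^{(j+1)}+\mathbf 1_{\gamma>0}\,\ell/m .$$
The last term is $\prec z$ by (6). Hence $Z^{(j)}\prec\rho_m+(a/c)Z^{(j+1)}$. Since $Z^{(j)}\prec1$, finitely many iterations give $Z^{(1)}\prec\rho_m$.

The same decomposition shows that $H_m$ is within $O(s)$ in $L^p$ of a weighted average of the $A_k$. Its window has length $(\log m)^2/b\le\ell$. On that window, $A_k-A_m\prec(a/b)\rho_m+s$. ∎

### A.3 The Corrected Recursion

**Lemma 3.** There are adapted variables $\vartheta_m$ and martingale differences $\xi_{m+1}$ such that, for $m\ge n$,
$$\vartheta_{m+1}=\vartheta_m-a\Psi_m(\theta_m)+a\xi_{m+1}+R_m,\tag{8}$$
$$\vartheta_m-\theta_m\prec\varepsilon^2\rho_m,\qquad R_m\prec a\Big(a\rho_m+\frac1m\Big)\Big(\frac sb+\frac{S^2\rho_m}c\Big),$$
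$$|\xi_{m+1}|\lesssim(1+|\eta_m|^2)\Big(\frac1\beta+\frac{\rho_m+|Z_m|}{\beta^2}\Big).$$
Moreover, $|\bar M_{m+1}(\theta')-\bar M_m(\theta)|\lesssim S(|\theta'-\theta|+1/m)$.

*Proof.* **The Poisson solution.** Freeze $(\theta,b,c,\beta)$. Let $(H'_k,Z'_k,X'_k)$ start from $(H,Z,x)$, and let $(H^*_k,Z^*_k,X^*_k)$ be stationary. Use the same perturbations for both. Couple the chains so that they agree after a time $\tau$ with geometric tails. Define
$$K(H,Z,x)=\frac{\bar Mg}c+\sum_{k\ge0}\big(\mathbb E[\Phi(H'_k)Z'_k]-\Psi\big).$$
Then
$$K(H,Z,x)-\mathbb EK(H'_1,Z'_1,X'_1)=\Phi(H)Z-\Psi .\tag{9}$$
The constant $\bar Mg/c$ is added to cancel the largest part of $\partial_\theta K$. With $D_k=Z'_k-Z^*_k+(1-c)^kg$, we have
$$K=\sum_{k\ge0}\mathbb E\big[(\Phi(H'_k)-\Phi(H^*_k))Z'_k+\Phi(H^*_k)D_k\big].\tag{10}$$
Unrolling the recursions gives
$$D_k=(1-c)^k\big(Z-(Z^*_0-g)\big)+\sum_{j<k\wedge\tau}c(1-c)^{k-1-j}(\hat g'_j-\hat g^*_j),$$
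$$H'_k-H^*_k=(1-b)^k(H-H^*_0)+\sum_{j<k\wedge\tau}b(1-b)^{k-1-j}(\hat H'_j-\hat H^*_j).$$

**Dependence on the frozen parameters.** Let $\partial$ denote any of $\partial_\theta$, $b\partial_b$, $c\partial_c$, $\beta\partial_\beta$. Put $\hat\rho=|Z|+|g|+z$ and $e=|H-A|+s$. By (7), the following bounds hold in every $L^p$.

| Variable | Size | Size after applying $\partial$ |
|---|---|---|
| $Z'_k$ | $\hat\rho$ | $1+\hat\rho$ |
| $D_k$ | $\hat\rho\exp(-\lambda ck)$ | $\hat\rho\exp(-\lambda ck)$ |
| $H^*_k$ | $S$ | $S$ |
| $H'_k-H^*_k$ | $e\exp(-\lambda bk)$ | $(1+e)\exp(-\lambda bk)$ |

The third row proves the claim about $\bar M$. Applying the product rule and Hölder's inequality to (10) gives
$$|K|\lesssim\frac{e\hat\rho}b+\frac{\hat\rho}c,\qquad |\partial K|\lesssim\frac{e+(1+e)S\hat\rho}b+\frac{S\hat\rho}c .\tag{11}$$

**Dependence on the state.** By its definition, $K$ is $O(\hat\rho/b)$-Lipschitz in $H$. It is affine in $Z$, with bounded coefficient $O(1/c)$ equal to
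$$\sum_k(1-c)^k\,\mathbb E\Phi(H'_k)=\bar M/c+O(e/b).\tag{12}$$
Coupling two initial states as above shows that changing $x$ changes $K$ by $O(\hat\rho/\beta^2+1/\beta)$.

**The recursion.** Let $K_m$ and $K_m^+$ use the parameters of time $m$, evaluated at the states of times $m$ and $m+1$ respectively. Let $\mathbb E_m$ denote expectation given the past, including $X_m$ but not $\eta_m$. Set
$$\vartheta_m=\theta_m-a_mK_m,\qquad \xi_{m+1}=\mathbb E_mK_m^+-K_m^+,\qquad R_m=a_mK_m^+-a_{m+1}K_{m+1}.$$
Then (9) gives (8).

By Lemma 2, $\hat\rho\prec\rho_m$ and $e\prec s+(a/b)\rho_m$ along the segment between consecutive parameter values. On this segment $\theta$ moves by $\prec a\rho_m$, and the other parameters change by a relative amount $O(1/m)$. The bounds on $\vartheta_m-\theta_m$ and $R_m$ now follow from (11). To bound $\xi_{m+1}$, compare $K_m^+$ with the predictable quantity $K((1-b)H_m,(1-c)Z_m,X_m)$, changing $x$, then $H$, then $Z$. ∎

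### A.4 Proof of Lemma 1

Index the stationary samples backward in time. Then $H^*=\sum_{j\ge0}\mathsf b_j\hat H_j$ and $Z^*=\sum_{j\ge0}\mathsf c_j\hat g_j$, where $\mathsf b_j=b(1-b)^j$ and $\mathsf c_j=c(1-c)^j$.

Let $\ell=\lceil(\log m)^2/b\rceil$. Up to an error $O(m^{-D})$, the matrix $H^*$ depends only on samples with $j\le\ell$. Geometric mixing therefore gives
$$\Psi-\bar Mg=\mathbb E[\Phi(H^*)W]+O(m^{-D}),\qquad W=\sum_{j\le2\ell}\mathsf c_j(\hat g_j-g).$$

**Fixed smoothing.** Write $\Phi(H^*)=\Phi(A)+D\Phi(A)[H^*-A]+O(|H^*-A|^2)$. This gives $\bar M=\Phi(A)+O(b)$. By (7), the quadratic remainder contributes $O(b\cdot c\sqrt\ell)=O(c\sqrt b\log m)$ to $\mathbb E[\Phi(H^*)W]$.

In the linear term, the covariance at lag $k$ has coefficient
$$\sum_j\mathsf b_{j+k}\mathsf c_j=c\big(1+O(c/b+|k|b)\big).$$
The covariances and their $\theta$-derivatives decay geometrically in $|k|$. This proves (a).

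**Vanishing smoothing: Gaussian approximation.** Let $\mathbb E_X$ denote expectation given the chain, and put $H^G=A+s\sqrt{q/2}\,G$. Given the chain, the terms $\mathsf b_j\hat H_j$ are independent. They have the following properties, with errors measured in $L^2$.

- Their third absolute moments sum to $O(s^3\sqrt b)$.
- Their means sum to $A+O(\sqrt b)$.
- Their covariances sum to $s^2\big(\frac q2\operatorname{Cov}G+O(\sqrt b+\beta^2)\big)$. The term of order $\beta$ vanishes because it is odd in $\eta$.

Replace the terms one at a time by Gaussians with the same means and covariances. Then interpolate between the resulting Gaussian and $H^G$. For $f=\Phi$ and $f=D\Phi$, this gives
$$\|\mathbb E_Xf(H^*)-\mathbb Ef(H^G)\|_2\lesssim S^3\sqrt b .\tag{13}$$
The same bound holds for $H^{(j)}=H^*-\mathsf b_j\hat H_j$, since the removed term has size $O(s\sqrt b)$.

**Vanishing smoothing: the covariance.** The variable $\mathbb E_XW$ is centered and has $L^2$ norm $O(c\sqrt\ell)$. By (13), it contributes $O\big((c/\sqrt b)S^3\sqrt b\log m\big)$ to $\mathbb E[\Phi(H^*)W]$.

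For the rest of $W$, put $\tilde g_j=\hat g_j-\mathbb E_X\hat g_j$. Given the chain, $H^{(j)}$ is independent of $\eta_j$. Taylor's formula gives
$$\mathbb E_X[\Phi(H^*)\tilde g_j]=\mathsf b_j\,\mathbb E_X\big[(\mathbb E_XD\Phi(H^{(j)}))[\hat H_j]\,\tilde g_j\big]+O(\mathsf b_j^2\beta^{-5}).$$
Apply the conditional form of (1), and use (13) to replace $\mathbb E_XD\Phi(H^{(j)})$ by $\bar L=\mathbb ED\Phi(H^G)$. Summing against $\mathsf c_j$ and using (6), we obtain
$$\Psi-\bar Mg=\frac{c\,(1+O(c/b))}{\beta^2}\sum_{k=1}^d\bar L[e_k\nabla q^\top+\nabla q\,e_k^\top]e_k+O\Big(\frac c{\sqrt b}m^{-\kappa}\Big),$$
where $(e_k)$ is the standard basis. Gaussian integration by parts gives $\bar L[E]=\mathbb E[\Phi(H^G)\operatorname{tr}(GE)]/(s\sqrt{2q})$. Hence
$$\Psi-\bar Mg=\frac c{\sqrt b}\Big(\sqrt{2/q}\;\mathbb E[\Phi(H^G)G]\,\nabla q+O(m^{-\kappa})\Big).\tag{14}$$
In particular, this term is always $O(c/\sqrt b)=O(m^{-2\gamma_*})$.

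**Vanishing smoothing: the limits.** If $\gamma<\nu/4$, then $s\to0$ and (13) gives $M=\Phi(\nabla^2J)$. If $\gamma=\nu/4$, it gives $M=\mathbb E\Phi(\nabla^2J+\beta_0^{-2}\sqrt{q/2}\,G)$.

If $\gamma>\nu/4$, then $s$ grows polynomially. Outside an event of probability $O(s^{-1/2})$, all eigenvalues of $G$ have modulus at least $s^{-1/2}$. There, a perturbation of size $O(1/s)$ changes $\operatorname{sgn}G$ by $O(s^{-1/2})$. Assumption 3 therefore gives, in $L^2$,
$$\Phi(H^G)=\tfrac12(\varphi_-+\varphi_+)I-\tfrac12(\varphi_--\varphi_+)\operatorname{sgn}G+O(s^{-1/4}).$$
For the Jacobi version the same holds with $\operatorname{diag}(\operatorname{sgn}G_{ii})$ in place of $\operatorname{sgn}G$. In both cases $\mathbb E[(\operatorname{sgn}G)G]=\mu I$, by orthogonal invariance or by independence of the entries. This identifies $M$, and (14) becomes
$$\Psi-\bar Mg=-m^{-2\gamma_*}\big(k_\Phi\nabla\sqrt q+O(m^{-\kappa})\big).$$
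Finally, $g=\nabla J+\frac12\beta^2\nabla\operatorname{tr}\nabla^2J+O(\beta^4)$. Comparing $\beta^2$ with $m^{-2\gamma_*}$ proves (b). ∎

### A.5 Proof of Theorems 1 and 2

We show that the iterates follow $\Pi B$ in both settings. The projection $\Pi$ is orthogonal for the metric $M^{-1}$, so Lemma 1(b) then gives the fields in Theorem 1.

Fix a tube around $\mathcal M$ on which the nearest-point map has bounded derivatives and
$$F-F|_{\mathcal M}\asymp|\nabla F|^2\asymp\operatorname{dist}(\cdot,\mathcal M)^2 .$$
Fix a small $\delta>0$. We work on the event where the finitely many $\prec$ bounds used below hold with factor $m^\delta$ for all $m\ge N$. Its probability tends to one as $N\to\infty$, uniformly in $n$. In case (ii), take $N=n$ large. In case (i), all statements are for large $m$. Write $U\preceq U'$ for $|U|\le Cm^{C\delta}U'$.

**Step 1: Distance to the manifold.** Suppose that $\rho_m\preceq\bar\rho$, where $\bar\rho=z+r+m^{-j\kappa}$. This holds for $j=0$.

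Let $\tilde\xi_{m+1}$ be $\xi_{m+1}$ multiplied by the predictable indicator of $\{\rho_m+|Z_m|\le m^{C\delta}\bar\rho\}$. For a suitable $C$, the two agree on our event. Define
$$U_{m+1}=(1-a)U_m+a\tilde\xi_{m+1},\qquad U_n=0 .$$
Burkholder's inequality gives $U_m\preceq\sqrt a(1/\beta+\bar\rho/\beta^2)\lesssim\varepsilon\bar\rho$.

Put $y_m=\vartheta_m-U_m$. By Lemma 3 and (5), both $y_m-\theta_m$ and $R_m/a$ are $\preceq\varepsilon\bar\rho$. Lemma 1 then gives
$$y_{m+1}=y_m-a\bar M_m(\theta_m)\nabla F(y_m)+O(a\,d_m),\qquad d_m=m^{C\delta}(r+\varepsilon\bar\rho).$$
While $y_m$ is in the tube, the gap $E_m=F(y_m)-F|_{\mathcal M}$ satisfies
$$E_{m+1}\le(1-\lambda a)E_m+Ca\,d_m^2 .$$
We have $d_{m+1}/d_m=1+O(1/m)$ and $1/m=o(a)$. Hence, for a large constant $C'$,
$$E_{m+1}-C'd_{m+1}^2\le(1-\lambda a)(E_m-C'd_m^2).$$
In case (ii), $E_n\le C'd_n^2$, so by induction $y_m$ never leaves the tube. In case (i), it eventually stays in the tube, and $\prod(1-\lambda a_k)$ decays faster than any power of $m$.

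In both cases $\operatorname{dist}(\theta_m,\mathcal M)\preceq r+\varepsilon\bar\rho$. Since $|g-\nabla F|\lesssim r$, we get $\rho_m\preceq z+r+\varepsilon\bar\rho$. This raises $j$ by one. After finitely many rounds we may take $\bar\rho=z+r$, and then
$$|\theta_m-p_m|+|\vartheta_m-p_m|\preceq r+\varepsilon z,\qquad \theta_{m+1}-\theta_m\preceq a\bar\rho .\tag{15}$$

**Step 2: Motion along the manifold.** Let $\Pi_m$ be the projection onto $T_{p_m}\mathcal M$ along $\bar M_m(\theta_m)N_{p_m}$, set to zero outside the tube. Lemmas 1 and 3 give
$$\Pi_m=\Pi(p_m)+O(m^{-\kappa}),\qquad \Pi_{m+1}-\Pi_m\preceq S(a\bar\rho+1/m).$$
Put $w_m=p_m+\Pi_m(\vartheta_m-p_m)$. Then
$$w_{m+1}-w_m=\Pi_m(\vartheta_{m+1}-\vartheta_m)+(I-\Pi_m)(p_{m+1}-p_m)+(\Pi_{m+1}-\Pi_m)(\vartheta_{m+1}-p_{m+1}).$$
After substituting (8) and Lemma 1, four error terms remain.

1. The vector $\nabla F(\theta_m)$ lies in $N_{p_m}$ up to $O(|\theta_m-p_m|^2)$. Hence $a\Pi_m\bar M_m\nabla F(\theta_m)\preceq a(r+\varepsilon z)^2$.
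2. The increment $p_{m+1}-p_m$ is tangent up to second order. The second summand is therefore $\preceq a^2\bar\rho^2$.
3. The third summand is $\preceq S(a\bar\rho+1/m)(r+\varepsilon z)$.
4. The remainder satisfies $R_m\preceq a(a\bar\rho s/b+\varepsilon^2\bar\rho^2)+\varepsilon^2/m$.

By (5), each of these is $\preceq m^{-\kappa}(ar+1/m)$. Taking $\delta$ small gives
$$w_{m+1}-w_m=ar\big(v(p_m)+O(m^{-\kappa})\big)+a\Pi_m\tilde\xi_{m+1}+O(m^{-1-\kappa}).$$
The martingale increment has squared $L^p$ norm $\preceq a\varepsilon^2\bar\rho^2$, which is $O(m^{-\kappa}ar)$. By the Doob and Burkholder inequalities, its partial sums over a clock interval of length $t$ are $\prec m^{-\kappa/2}$. Together with (15), this gives
$$p_k=p_m+\sum_{j=m}^{k-1}a_jr_jv(p_j)+O_t(m^{-\kappa})\qquad\text{whenever }0\le t_k-t_m\le t .$$
Since $v$ is Lipschitz, Gronwall's inequality proves (3).

**Step 3: The limit.** If $\sum a_mr_m<\infty$, the whole future lies in one clock interval, whose length tends to zero. Then (3) gives the claims for $\sigma+\alpha>1$.

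Otherwise, choose a small closed ball $\mathcal B\subset\mathcal M$ around $\theta^*$ inside its basin. Choose $t$ such that, for all $u\ge t$, $\chi_u$ maps $\mathcal B\cup\{\theta_1\}$ into the ball of half the radius. By (ii), with probability tending to one, the iterates approach $\mathcal M$ and $p_m\in\mathcal B$ along a subsequence with clock gaps in $[t,t+1]$. The flow converges to $\theta^*$ uniformly on $\mathcal B$. Applying (i) from this subsequence, with arbitrarily long horizons, gives $\theta_m\to\theta^*$. ∎

### A.6 Proof of Theorem 3

For $\gamma=0$ we have $\rho_m\asymp|g_m|+\sqrt c$. Lemmas 2 and 3 give
$$\vartheta_m-\theta_m\prec\frac ac\rho_m,\qquad \frac{R_m}a\prec\frac ac\rho_m^2+m^{\alpha-1},\qquad \|\xi_{m+1}\|_p\lesssim1 .$$
Let $\psi$ be bounded, with three bounded derivatives and $|\nabla\psi|\lesssim|g|$. Write $\Delta\psi=\psi(\vartheta_{m+1})-\psi(\vartheta_m)$. Taylor's formula and (8) give
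$$\mathbb E\Delta\psi=-a\,\mathbb E\langle\nabla\psi,\Psi_m\rangle(\theta_m)+\frac{a^2}2\mathbb E\nabla^2\psi(\theta_m)[\xi_{m+1},\xi_{m+1}]+a\cdot o\big(\mathbb E|g_m|^2+c^2+a\big)+O(1/m).\tag{16}$$
Indeed, apart from the $O(1/m)$ term, the errors divided by $a$ are dominated by
$$\frac ac\rho_m(|g_m|+c)+\Big(|g_m|+\frac ac\rho_m\Big)\frac ac\rho_m^2+a(|g_m|+m^{-\kappa}).$$
By Young's inequality, this is $O\big(m^{-\kappa}(|g_m|^2+c^2+a)\big)$.

**Upper bound.** Take $\psi=F$. By Lemma 1, $\langle g,\Psi_m\rangle\ge\lambda|g|^2-Cc^2$ for large $m$. Thus
$$\mathbb E\Delta F\le-\lambda a\,\mathbb E|g_m|^2+C(a^2+ac^2+1/m).$$
Summing over $T\le m<2T$ gives $\mathcal G(T)\lesssim T^{\sigma-1}+T^{-\sigma}+T^{-2\alpha}$.

**Lower bound when $2\alpha\le\min(\sigma,1-\sigma)$.** Use the cost (4). At the zeros of $g$, formula (1) gives $B=\mp\varphi'(A)\beta^{-3}e^{-1/2}\ne0$. Choose a smooth periodic $\psi$ with $\psi'B=1$ at these points. Then $\psi'B\ge1-C|g|$ everywhere. A first-order expansion of (8) gives
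$$\mathbb E\Delta\psi\ge a\big(c/2-C\,\mathbb E|g_m|\big)-C/m .$$
Summing gives $T^{-1}\sum\mathbb E|g_m|\ge\lambda T^{-\alpha}-CT^{\sigma-1}$. Since $\alpha<1-\sigma$, Jensen's inequality yields $\mathcal G(T)\gtrsim T^{-2\alpha}$.

**Lower bound when $\sigma<\min(2\alpha,1-\sigma)$.** Use a single state, $h=2+\cos\theta$ and $\psi=g^2/2$. Then $\psi''\ge\lambda-C|g|$. By (12) and the Lipschitz bound on $K$ in $H$,
$$\xi_{m+1}+\bar M_m(\hat g_m-g_m)\prec\rho_m+c/b .$$
The conditional variance of $\hat g_m$ is a positive, continuous and periodic function of $\theta_m$, so it is bounded below. Now (16) gives
$$\mathbb E\Delta\psi\ge a\big(\lambda a-C\,\mathbb Eg_m^2-Cc^2\big)-C/m .$$
Summing yields $\mathcal G(T)\gtrsim T^{-\sigma}$.

**Lower bound when $1-\sigma\le\min(\sigma,2\alpha)$.** Use a single state, $\theta_1=0$ and $h=\sin(\zeta\theta)$, where $\zeta=\zeta_0T^{(\sigma-1)/2}$. Then $|\Psi_m|\lesssim\zeta+c$. Summing (8) gives, for $m\le2T$,
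$$\mathbb E|\theta_m|\lesssim\zeta T^{1-\sigma}+T^{1-\sigma-\alpha}+\log T .$$
Hence $\mathbb E|\zeta\theta_m|\le C\zeta_0+o(1)\le1/2$ for a small constant $\zeta_0$ and large $T$. With probability at least $1/2$ we have $|\zeta\theta_m|\le1$, and then $|g_m|\gtrsim\zeta$. Therefore $\mathcal G(T)\gtrsim T^{\sigma-1}$. ∎

## References

[1] K. Kartikey and S. Bhatnagar. Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380.

[2] S. Bhatnagar. Adaptive Newton-based multivariate smoothed functional algorithms for simulation optimization. *ACM Trans. Model. Comput. Simul.* 18, 2007.

[3] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[4] X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. arXiv:2511.02773.

[5] K. Zhang, H. Wen, X. Li and K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.

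[6] L. Zhang, B. Li, K. Thekumparampil, S. Oh, M. Muehlebach and N. He. Zeroth-order optimization finds flat minima. arXiv:2506.05454.

[7] N. Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756.

[8] S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: momentum, dependent data, and a two-run remedy. arXiv:2611.01216.

[9] A. Ch. Madhusudanarao and R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.

[10] S. Ji, M. Li and Z. Song. A formal kinetic theory for zeroth-order Newton dynamics. arXiv:2607.22567.

[11] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[12] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[13] R. Bhatia. *Matrix Analysis*. Springer, 1997, Section V.3.

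[14] L. Erdős, A. Knowles and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 2013.
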